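\documentclass[reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
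\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\ps}[2]{\langle #1,#2\rangle_2}
\newcommand{\Hy}[1]{\textbf{H}\ref{#1}}
\newcommand{\Hall}{\Hy{as:ell}, \Hy{as:irr} and \Hy{as:tail}}

\title{Hypocoercivity without Refreshment:\\ Factorised Bouncy Samplers and Reflection Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypocoercive estimates for piecewise deterministic samplers obtain coercivity in the velocity from refreshment. We ask when the bounces can supply it, for the factorised Bouncy Particle Sampler applied to a sum of ridge functions, such as the posterior of a generalised linear model. Without refreshment the velocity stays in an orbit of a reflection group $W$. If $W$ is infinite, the process started from a point remains singular with respect to its equilibrium forever. We show, under explicit conditions, that every function of the position nevertheless has bounded integrated autocorrelation time, and that $\rL^2$-exponential convergence holds if and only if $W$ acts on the velocities with a spectral gap. For infinite $W$ this always fails in dimension two, and always holds for rational data in dimension three or more. We deduce an exact criterion for logistic regression. We also give explicit variance bounds, under which refreshment can gain at most a constant factor.
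\end{abstract}

\section{Introduction}

Let $d\geq2$ and let $\pi$ be a probability distribution on $\R^d$ with density proportional to $\re^{-U}$, where
\begin{equation}\label{eq:U}
U(x)=\sum_{k=1}^K\ell_k(n_k^\top x)
\end{equation}
for unit vectors $n_k$ and functions $\ell_k\colon\R\to\R$. The factorised, or local, Bouncy Particle Sampler \cite{PdW,MKK,BVD} explores $\pi$ along straight lines, and each term of \eqref{eq:U} triggers its own reflections of the velocity $v\in\Sph$. Put
\[
c_k(x)=\ell_k'(n_k^\top x),\qquad \sigma_k(v)=n_k^\top v,\qquad s_k=\mathrm{I}_d-2n_kn_k^\top,\qquad \cB_kf(x,v)=f(x,s_kv).
\]
When the velocity is never refreshed, the process $Z_t=(X_t,V_t)$ has generator
\begin{equation}\label{eq:L}
\cL f=v^\top\nabla_xf+\sum_{k=1}^K\lambda_k\,(\cB_k-\Id)f,\qquad \lambda_k=(c_k\sigma_k)_+ .
\end{equation}
In the class introduced by Andrieu, Durmus, N\"usken and Roussel \cite{ADNR}, this is the case $F_0=0$, $F_k=c_kn_k$, with canonical rates and $\lambda_{\rm ref}=0$. Its special feature is that the mirrors $n_k^\perp$ do not depend on $x$. Here are three instances.
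\begin{itemize}
\item In a generalised linear model each observation contributes a term, and $n_k$ is the direction of its covariate vector. A product prior adds terms with $n_k=\mathbf{e}_i$. Then \eqref{eq:L} is the exact subsampling scheme which uses one observation per bounce \cite{BVD,PGCP}.
\item Every centred Gaussian distribution has the form \eqref{eq:U} with quadratic $\ell_k$.
\item For pair interactions $\ell(x_i-x_j)$ on a graph, a bounce swaps two components of $v$, as in event-chain Monte Carlo \cite{MKK}.
\end{itemize}

The framework of \cite{ADNR} requires a closed velocity space which is stable under the bounces. The minimal such spaces are the orbit closures of the group
\[
W=\langle s_1,\dots,s_K\rangle\subset\mathrm{O}(d).
\]
We fix one of them, $\sV=\overline{Wv_0}\subset\Sph$, let $\nu$ be its $W$-invariant probability measure, and set $\mu=\pi\otimes\nu$. The group $W$ plays no further role in the main theorem of \cite{ADNR}, whose proof discards the dissipation due to bounces and keeps that due to refreshment.

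Our question is what $W$ achieves by itself. More precisely, if $(P_t)_{t\ge0}$ is the semigroup of \eqref{eq:L}, for which mirrors are there $A,\alpha>0$ such that
\begin{equation}\label{eq:decay}
\nm{P_tf}\le A\re^{-\alpha t}\nm f\qquad\text{for all } f\in\rL^2_0(\mu),\ t\geq0\,?
\end{equation}
There is a good reason to expect failure. For generic mirrors $\sV$ is the whole sphere, whereas $V_t$ never leaves the countable set $WV_0$. The process is then not irreducible, and no minorisation condition can hold. We shall see that \eqref{eq:decay} is often true all the same, and that deciding it is the spectral gap problem for groups of isometries of the sphere.

\subsection*{Notation and conventions}
We write $\nm\cdot$ and $\ps\cdot\cdot$ for the norm and inner product of $\rL^2(\mu)$, and $\rL^2_0$ for centred functions. Functions of $x$ alone or of $v$ alone are viewed as functions on $\R^d\times\sV$. The projections $\Pi_x$ and $\Pi_v$ integrate out $x$ and $v$ respectively, so that $\Pi_xf$ is a function of $v$. The set of compactly supported Lipschitz functions on $\R^d\times\sV$ is $\sC$, and $\mathrm{D}(\cL)$ is the domain of $\cL$ in $\rL^2(\mu)$. Euclidean and Frobenius norms are denoted by $|\cdot|$, the centred open ball of radius $R$ by $B_R$, and Lebesgue measure by $\Leb$. Finally $(a)_\pm=\max(\pm a,0)$, and $C$ is a constant which may change from line to line.

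\section{Main results and organization of the paper}

The first condition concerns the factors, which need not be convex.

\begin{assumption}\label{as:ell}
For each $k$, $\ell_k\in\mathrm{C}^2(\R)$, $\ell_k''$ grows at most polynomially, and $\ell_k'\ne0$ almost everywhere. Each end $\pm\infty$ is either \emph{steep} for $\ell_k$, meaning $\liminf_{y\to\pm\infty}\pm\ell_k'(y)>0$, or \emph{flat}, meaning $\lim_{y\to\pm\infty}\ell_k'(y)=0$.
\end{assumption}

\begin{assumption}\label{as:irr}
The vectors $n_k$ span $\R^d$ and cannot be split into two nonempty, mutually orthogonal families.
\end{assumption}

If such a split exists, the process consists of two independent samplers of lower dimension. A subspace stable under $s_k$ contains $n_k$ or is orthogonal to it, so \Hy{as:irr} says that $W$ acts irreducibly on $\R^d$. By the theorem of Eaton and Perlman \cite{EP}, an infinite irreducible group generated by reflections is dense in $\mathrm{O}(d)$. Hence either $W$ and $\sV$ are finite, or $W$ is infinite and $\sV=\Sph$. In both cases $\nu$ is uniform.

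The last condition asks for enough active mirrors far from the origin. For $\theta\in\Sph$, let $\sI(\theta)$ be the set of $k$ such that $n_k^\top\theta\neq0$ and the end $\sgn(n_k^\top\theta)\infty$ is steep for $\ell_k$. Let $W_0$ be the group generated by those $s_k$ for which both ends are steep.

\begin{assumption}\label{as:tail}
For every $\theta\in\Sph$, the vectors $wn_k$ with $w\in W_0$ and $k\in\sI(\theta)$ span $\R^d$.
\end{assumption}

When all ends are steep, as for quadratic factors, \Hy{as:tail} follows from \Hy{as:irr}. Section~\ref{sec:logistic} shows that it cannot be dropped in general. Under \Hy{as:ell} and \Hy{as:tail} we have $\liminf_{|x|\to\infty}x^\top\nabla U(x)/|x|>0$, so $\pi$ has all moments and $c_k\in\rL^2(\pi)$.

Define the dissipation over a time $T$, and a Dirichlet form on functions of $v$, by
\[
\cD_T(f)=\nm f^2-\nm{P_Tf}^2,\qquad
\cQ(h)=\sum_{k=1}^K\int_\sV|\sigma_k|\,(h-\cB_kh)^2\,\rd\nu .
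\]
The form $\cQ$ belongs to a reversible random walk on $\sV$ which does not involve the $\ell_k$. Our central estimate says that, as far as dissipation is concerned, the sampler behaves like exact resampling of $x$ combined with this walk.

\begin{theorem}\label{thm:main}
Assume \Hall. There exist $T,C>0$ such that for every $f\in\rL^2(\mu)$,
\[
C^{-1}\cD_T(f)\le\nm{f-\Pi_xf}^2+\cQ(\Pi_xf)\le C\,\cD_T(f).
\]
\end{theorem}

The first consequence is that refreshment is never needed to obtain the usual Monte Carlo rate at stationarity, however slowly the velocity mixes.

\begin{corollary}\label{cor:var}
Assume \Hall. There exists $C$ such that for all $g\in\rL^2(\pi)$ and $t>0$,
\[
\Var_\mu\Big(t^{-1}\int_0^tg(X_s)\,\rd s\Big)\le C\,t^{-1}\Var_\pi(g).
\]
\end{corollary}

The second answers our question.

\begin{theorem}\label{thm:gap}
Assume \Hall. Then \eqref{eq:decay} holds for some $A,\alpha>0$ if and only if there exists $C$ such that
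\begin{equation}\label{eq:SG}
\Var_\nu(h)\le C\sum_{k=1}^K\nm{h-\cB_kh}^2\qquad\text{for all }h\in\rL^2(\nu).
\end{equation}
Otherwise $P_t$ has norm $1$ on $\rL^2_0(\mu)$ for every $t$. In particular:
\begin{enumerate}
\item if $W$ is finite, \eqref{eq:decay} holds;
\item if $W$ is infinite and $d=2$, \eqref{eq:decay} fails;
\item if $d\ge3$ and all the numbers $n_j^\top n_k$ are algebraic, \eqref{eq:decay} holds.
\end{enumerate}
\end{theorem}

Case (c) includes every design with rational covariates. It already applies when $K=d$, although a single vanishing coefficient $c_k(x)$ then leaves too few mirrors to span $\R^d$. Table~\ref{tab} summarizes the situation.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & variance of order $1/t$ & $\rL^2$-exponential convergence\\ \hline
$W$ finite & yes & yes\\
$W$ infinite, $d=2$ & yes & no\\
$W$ infinite, $d\ge3$, algebraic mirrors & yes & yes\\
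$W$ infinite, $d\ge3$, other mirrors & yes & if and only if \eqref{eq:SG}
\end{tabular}
\caption{The sampler without refreshment, under \Hall.}\label{tab}
\end{table}

Since the set $\R^d\times Wv$ is $\mu$-null when $W$ is infinite, it is not obvious that \eqref{eq:decay} says anything about a run with a prescribed initial velocity. The next result shows that it does.

\begin{corollary}\label{cor:point}
Assume \Hall, that $W$ is infinite and that \eqref{eq:decay} holds. For every $z=(x,v)$ and $t\geq0$, the measures $P_t(z,\cdot)$ and $\mu$ are mutually singular. However:
\begin{enumerate}
\item there is a locally bounded function $z\mapsto C_z$ such that $|P_t\psi(z)-\mu(\psi)|\le C_z\re^{-\alpha t/(d+1)}$ for every $1$-Lipschitz $\psi$ with $|\psi|\le1$;
\item if $V_0$ is any fixed unit vector and $X_0$ has a compactly supported Lipschitz density, the law of $X_t$ is within total variation distance $C\re^{-\alpha t/(2d+2)}$ of $\pi$.
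\end{enumerate}
\end{corollary}

We do not decide the last line of Table~\ref{tab}. It is conjectured that every dense subgroup of $\mathrm{SO}(3)$ has a spectral gap on $\rL^2_0(\mathrm{SO}(3))$ \cite{BdS}, but this is open even for two random generators \cite{GJS,PS}. For two generators, the problem is equivalent to one about sampling a three-dimensional Gaussian.

\begin{corollary}\label{cor:SO3}
Let $g_1,g_2$ generate a dense subgroup of $\mathrm{SO}(3)$. There are unit vectors $n_1,n_2,n_3$ with $g_1=s_1s_2$ and $g_2=s_2s_3$. The sampler for $U(x)=\frac12\sum_{k=1}^3(n_k^\top x)^2$ satisfies \eqref{eq:decay} if and only if $(g_1,g_2)$ has a spectral gap.
\end{corollary}

Section~\ref{sec:frame} establishes the two estimates behind Theorem~\ref{thm:main}, one on bounded sets and one at infinity. The results above are proved in Section~\ref{sec:proofs}. Section~\ref{sec:logistic} treats logistic regression and gives explicit constants for the variance, and Section~\ref{sec:disc} discusses related work. Facts on reflection groups and on the semigroup are collected in the appendices.

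\section{A framework for hypocoercivity without refreshment}\label{sec:frame}

From now on \Hall\ are in force, except in Theorem~\ref{thm:logistic}.

\subsection{Generic identities}

Appendix~\ref{app:semi} shows that $\mu$ is invariant, and that $\sC$ is a core for $\cL$ which is preserved by $P_t$. For $f\in\sC$, the function $f_t=P_tf$ is locally Lipschitz in $(t,x,v)$ and solves $\partial_tf_t=\cL f_t$. Lipschitz functions of $v$ also belong to $\mathrm{D}(\cL)$.

For $f\in\sC$ and locally Lipschitz $\psi$, integration by parts gives, as in \cite{ADNR},
\begin{equation}\label{eq:adj}
\int\psi\,\cL f\,\rd\mu=\int f\,\cL^\star\psi\,\rd\mu,\qquad
\cL^\star\psi=-v^\top\nabla_x\psi+\sum_k(c_k\sigma_k)_-(\cB_k-\Id)\psi .
\end{equation}
In particular, for a vector field $J$ on $\R^d$,
\begin{equation}\label{eq:adjJ}
\cL^\star(v^\top J)=-v^\top\nabla J\,v+2\sum_kc_k\,(n_k^\top J)\,\sigma_k^2\,\one_{c_k\sigma_k<0}.
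\end{equation}
Since $2f\cL f=\cL(f^2)-\sum_k\lambda_k(f-\cB_kf)^2$, we have
\begin{equation}\label{eq:mult}
\frac{\rd}{\rd t}\int\psi f_t^2\,\rd\mu=\int f_t^2\,\cL^\star\psi\,\rd\mu-\sum_k\int\psi\lambda_k(f_t-\cB_kf_t)^2\,\rd\mu .
\end{equation}
Write $\cE(f)=-\ps{\cL f}f$ on $\mathrm{D}(\cL)$. The choice $\psi=1$ gives, for $f\in\sC$,
\begin{equation}\label{eq:energy}
\cE(f)=\frac14\sum_k\int|c_k\sigma_k|(f-\cB_kf)^2\,\rd\mu,\qquad \cD_T(f)=2\int_0^T\cE(f_t)\,\rd t .
\end{equation}

For $f\in\mathrm{D}(\cL)$ and $Z_0\sim\mu$, the Dynkin martingale $M_t=f(Z_t)-f(Z_0)-\int_0^t\cL f(Z_s)\,\rd s$ satisfies $\mathbb{E}M_t^2=2t\cE(f)$; see \cite[Chapter 2]{KLO}. As $\cD_T(f)=\mathbb{E}\Var(f(Z_T)\mid Z_0)$, it follows that
\begin{equation}\label{eq:Dup}
\cD_T(f)\le\mathbb{E}\big[(f(Z_T)-f(Z_0))^2\big]\le4T\cE(f)+2T^2\nm{\cL f}^2 .
\end{equation}
For a Lipschitz function $h$ of $v$ the formula for $\cE$ remains valid, and $c_k\in\rL^2(\pi)$ gives $\cE(h)+\nm{\cL h}^2\le C\cQ(h)$. By density, for each $T$ there is thus a constant $C$ with
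\begin{equation}\label{eq:h}
\cD_T(h)+\sup_{t\le T}\nm{P_th-h}^2\le C\cQ(h)\qquad\text{for all } h\in\rL^2(\nu).
\end{equation}

\subsection{Estimate on bounded sets}

If little is dissipated, $f_t(x,v)$ is nearly constant along the space-time direction $e_v=(1,-v)$, and nearly unchanged when $v$ is reflected. A bounded number of reflections produces enough directions to span $\R^{1+d}$. This is why no mixing of the velocity is required here.

\begin{lemma}\label{lem:span}
There exist $N\in\mathbb{N}$ and $\delta>0$ with the following property. For every $v\in\Sph$ there are $u_0,\dots,u_d$ with $|\det(e_{u_0},\dots,e_{u_d})|\ge\delta$, each obtained from $v$ by at most $N$ moves $u\mapsto s_ku$ satisfying $|\sigma_k(u)|\ge\delta$.
\end{lemma}

\begin{proof}
The differences of points of $Wv$ span a $W$-stable subspace. It is nonzero because the $n_k$ span $\R^d$, so it equals $\R^d$. Hence $Wv$ contains $d+1$ affinely independent points. In a sequence of moves leading to one of them, the moves with $\sigma_k(u)=0$ do nothing and can be deleted. This proves the claim for a fixed $v$. The same sequences work in a neighbourhood of $v$ with a smaller $\delta$, and the sphere is compact.
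\end{proof}

\begin{proposition}\label{prop:local}
For all $T\ge1$ and $R>0$ there exists $C$ such that, for every $f\in\sC$, some $h\in\rL^2(\nu)$ satisfies
\[
\int_0^T\nm{\one_{B_R}(P_tf-h)}^2\,\rd t+\cQ(h)\le C\cD_T(f).
\]
\end{proposition}

\begin{proof}
Constants do not depend on $f$ or $v$. Let $\sO_0=(0,T)\times B_{R+T+2}$ and $\sO_i=(i/10,1-i/10)\times B_{R+T+2-i}$ for $i=1,2$, so that the $1/10$-neighbourhood of $\sO_{i+1}$ lies in $\sO_i$. Write $\|\cdot\|_\sO$ for the norm of $\rL^2(\sO,\Leb)$ and $\tau_\xi$ for translation by $\xi\in\R^{1+d}$. Set
\[
f^v(t,x)=P_tf(x,v),\qquad \omega(v)^2=\sum_k|\sigma_k(v)|\int_{\sO_0}|c_k|\,(f^v-f^{s_kv})^2\,\rd t\,\rd x .
\]
By \eqref{eq:energy}, $\int\omega^2\,\rd\nu\le C\cD_T(f)$. The backward equation reads $\partial_{e_v}f^v=\sum_k\lambda_k(f^{s_kv}-f^v)$, so $\|\partial_{e_v}f^v\|_{\sO_0}\le C\omega(v)$. Therefore, if all segments $[p,p+ae_v]$ with $p\in\sO$ lie in $\sO_0$,
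\begin{equation}\label{eq:transport}
\|(\tau_{ae_v}-\Id)f^v\|_\sO\le C\omega(v).
\end{equation}

\emph{Step 1: removal of the weight $|c_k|$.} Take $N,\delta$ from Lemma~\ref{lem:span}. Suppose that $|\sigma_k(v)|\ge\delta$, and put $v'=s_kv$ and $\Delta=f^v-f^{v'}$. We claim that
\begin{equation}\label{eq:edge}
\|\Delta\|_{\sO_1}\le C\{\omega(v)+\omega(v')\}.
\end{equation}
For $0<a<a_0=1/40$ let $r_a=(\tau_{ae_v}-\Id)(\tau_{-ae_{v'}}-\Id)\Delta$. The two factors commute. Applying \eqref{eq:transport} to the first for $f^v$ and to the second for $f^{v'}$ gives $\|r_a\|_{\sO_1}\le C\{\omega(v)+\omega(v')\}$. For $p=(t,x)\in\sO_1$,
\[
\Delta(p)=r_a(p)+\Delta(p_1)+\Delta(p_2)-\Delta(p_3),
\]
where $p_1=p+ae_v$, $p_2=p-ae_{v'}$ and $p_3=p+ae_v-ae_{v'}$. With $y=n_k^\top x$, the argument of $\ell_k'$ is $y-a\sigma_k(v)$ at $p_1$ and $p_2$, and $y-2a\sigma_k(v)$ at $p_3$.

By \Hy{as:ell} there is $\eta>0$ such that $\{|y|\le R+T+2:|\ell_k'(y)|<\eta\}$ has measure at most $\delta a_0/3$. For each $p$, the set of $a\in(0,a_0)$ such that $|c_k|\ge\eta$ at all three points then has measure at least $a_0/2$. Consequently
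\[
\frac{a_0}{2}\Delta(p)^2\le4\int_0^{a_0}\Big\{r_a(p)^2+\eta^{-1}\sum_{i=1}^3(|c_k|\Delta^2)(p_i)\Big\}\,\rd a .
\]
Integrating over $\sO_1$ and using $\int_{\sO_0}|c_k|\Delta^2\le\omega(v)^2/\delta$ proves \eqref{eq:edge}.

\emph{Step 2: arbitrary translations.} Let $\Omega(v)$ be the sum of $\omega(wv)$ over all products $w$ of at most $N$ generators. Since $\nu$ is invariant, $\int\Omega^2\,\rd\nu\le C\cD_T(f)$. With $u_0,\dots,u_d$ as in Lemma~\ref{lem:span}, \eqref{eq:edge} yields $\|f^v-f^{u_i}\|_{\sO_1}\le C\Omega(v)$.

The bound on the determinant provides $\rho>0$, independent of $v$, such that every $\xi$ with $|\xi|\le\rho$ equals $\sum_ia_ie_{u_i}$ with $\sum_i|a_ie_{u_i}|<1/10$. Perform these $d+1$ translations in turn. At the $i$th one, replace $f^v$ by $f^{u_i}$ and use \eqref{eq:transport}. This gives
\[
\|(\tau_\xi-\Id)f^v\|_{\sO_2}\le C\Omega(v)\qquad\text{for } |\xi|\le\rho .
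\]

\emph{Step 3: conclusion.} The set $\sO_2$ is convex. Cutting its segments into a fixed number $M\geq\operatorname{diam}(\sO_2)/\rho$ of equal pieces, we get
\[
\iint_{\sO_2\times\sO_2}(f^v(p)-f^v(q))^2\,\rd p\,\rd q\le M^2\int_{\sO_2-\sO_2}\|(\tau_{\xi/M}-\Id)f^v\|_{\sO_2}^2\,\rd\xi\le C\Omega(v)^2 .
\]
So the mean $h(v)$ of $f^v$ over $\sO_2$ satisfies $\|f^v-h(v)\|_{\sO_2}\le C\Omega(v)$. For $(t,x)\in(0,T)\times B_R$ and $s\in(1/5,4/5)$, the point $(t,x)+(s-t)e_v$ lies in $\sO_2$. Integrating $\partial_{e_v}f^v$ between these two points and averaging over $s$ gives
\[
\int_{B_R}(f^v(t,x)-h(v))^2\,\rd x\le C\Omega(v)^2 .
\]
Integration in $t$ and $v$ bounds the first term of the statement. For the second, multiply
\[
(h-\cB_kh)^2\le3(f_t-\cB_kf_t)^2+3(f_t-h)^2+3\cB_k\big[(f_t-h)^2\big]
\]
by $\one_{B_R}|c_k\sigma_k|$, integrate, and use $\pi(\one_{B_R}|c_k|)>0$.
\end{proof}

\subsection{Estimate at infinity}

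\begin{proposition}\label{prop:infinity}
There exist $T\geq1$ and $R,C>0$ such that for every $f\in\rL^2(\mu)$,
\[
\nm f^2\le C\cD_T(f)+C\int_0^T\nm{\one_{B_R}P_tf}^2\,\rd t .
\]
\end{proposition}

\begin{proof}
Suppose that the inequality fails with $T=R=C=j$ for every integer $j\ge1$. By density there are $f_j\in\sC$ with $\nm{f_j}=1$ and $\cD_j(f_j)+\int_0^j\nm{\one_{B_j}P_tf_j}^2\,\rd t\le1/j$. Let $\rho_j$ be the measure with density $j^{-1}\int_0^j(P_tf_j)^2\,\rd t$ with respect to $\mu$. Its mass lies in $[1-1/j,1]$, and $\rho_j(B_j\times\sV)\to0$.

Put $\hat x=x/(1+|x|^2)^{1/2}$. Along a subsequence, the images of $\rho_j$ under $(x,v)\mapsto(\hat x,v)$ converge weakly to a probability measure $m$ on $\Sph\times\sV$. We derive two properties of $m$ which together contradict \Hy{as:tail}.

We use two facts. First, \eqref{eq:adjJ} and \eqref{eq:mult} give, for bounded Lipschitz $J$,
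\begin{equation}\label{eq:virial}
\Big|\rho_j\Big(2\sum_kc_k(n_k^\top J)\sigma_k^2\one_{c_k\sigma_k<0}-v^\top\nabla J\,v\Big)\Big|\le2\|J\|_\infty/j .
\end{equation}
Second, for bounded measurable $\psi$ and $\eta>0$,
\begin{equation}\label{eq:sym}
|\psi-\cB_k\psi|\le C|\sigma_k|\one_{|c_k|\ge\eta}\quad\Longrightarrow\quad\rho_j(\psi-\cB_k\psi)\to0 .
\end{equation}
Indeed, for $f\in\sC$, the integral $\int(\psi-\cB_k\psi)f^2\,\rd\mu$ equals $\frac12\int(\psi-\cB_k\psi)(f-\cB_kf)(f+\cB_kf)\,\rd\mu$. Its modulus is at most $C\eta^{-1/2}\cE(f)^{1/2}\nm f$, and \eqref{eq:energy} applies.

\emph{Step 1: an a priori bound.} In each connected component of $\R^d\setminus\bigcup_kn_k^\perp$ choose a point $\xi$ with $|n_k^\top\xi|\ge1$ for all $k$. This defines a piecewise constant vector field. Let $J$ be its convolution with a smooth probability density supported in $B_1$. Then $J$ and $\nabla J$ are bounded, and $\sgn(n_k^\top x)\,n_k^\top J(x)\ge1$ whenever $|n_k^\top x|>1$. Near a steep end $c_k$ has the sign of $n_k^\top x$, and elsewhere it is bounded. Hence $c_kn_k^\top J\ge|c_k|-C$, and \eqref{eq:virial} yields
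\begin{equation}\label{eq:apriori}
\sup_j\ \rho_j\Big(\sum_k|c_k|\sigma_k^2\one_{c_k\sigma_k<0}\Big)<\infty .
\end{equation}

\emph{Step 2: $m$ is invariant under the action of $W_0$ on $v$.} Suppose that both ends are steep for $\ell_k$, and let $\mathsf{N}_\eta=\{|\ell_k'|<\eta\}$. By \Hy{as:ell}, $\Leb(\mathsf{N}_\eta)\to0$ as $\eta\to0$. Apply \eqref{eq:virial} and \eqref{eq:apriori} with $J(x)=\Leb(\mathsf{N}_\eta\cap(-\infty,n_k^\top x])\,n_k$. Since $v^\top\nabla J\,v=\sigma_k^2\one_{|c_k|<\eta}$ almost everywhere, we obtain
\[
\rho_j(\sigma_k^2\one_{|c_k|<\eta})\le C\Leb(\mathsf{N}_\eta).
\]
A Lipschitz function $\psi$ of $(\hat x,v)$ satisfies $|\psi-\cB_k\psi|\le C|\sigma_k|$. Treat $\psi\one_{|c_k|\ge\eta}$ by \eqref{eq:sym} and the remainder by the Cauchy--Schwarz inequality. This gives $|m(\psi-\cB_k\psi)|\le C\Leb(\mathsf{N}_\eta)^{1/2}$, and we let $\eta\to0$.

\emph{Step 3: for $m$-almost every $(\theta,v)$, $\sigma_k(v)=0$ for all $k\in\sI(\theta)$.} Take $J(x)=\hat x$ in \eqref{eq:virial}. The functions $\nabla J$ and $(c_kn_k^\top\hat x)_-$ are bounded and vanish at infinity, the latter because $(y\ell_k'(y))_-=o(|y|)$. So for each $k$,
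\[
\rho_j\big(|c_k\,n_k^\top\hat x|\,\sigma_k^2\one_{c_k\sigma_k<0}\big)\to0 .
\]
Suppose that $+\infty$ is steep for $\ell_k$, and let $0<\eta<\liminf_{y\to+\infty}\ell_k'(y)$. The function
\[
\psi=(n_k^\top\hat x)_+\,\one_{|c_k|\ge\eta}\,\sigma_k^2\,\one_{c_k\sigma_k<0}
\]
satisfies $\rho_j(\psi)\to0$, and then $\rho_j(\cB_k\psi)\to0$ by \eqref{eq:sym}. Moreover $\psi+\cB_k\psi-(n_k^\top\hat x)_+\sigma_k^2$ vanishes at infinity, because $n_k^\top x$ is bounded above on $\{|c_k|<\eta\}$. Therefore $m((n_k^\top\theta)_+\sigma_k^2)=0$. The end $-\infty$ is treated in the same way.

As $W_0$ is countable, Steps 2 and 3 show that for $m$-almost every $(\theta,v)$ the unit vector $v$ is orthogonal to $wn_k$ for all $w\in W_0$ and $k\in\sI(\theta)$. This contradicts \Hy{as:tail}.
\end{proof}

\section{Postponed proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Both $\cD_T$ and $\cQ$ are bounded nonnegative quadratic forms, so we may assume that $f\in\sC$. Take $T,R$ from Proposition~\ref{prop:infinity} and then $h$ from Proposition~\ref{prop:local}. By \eqref{eq:h},
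\begin{gather*}
\cD_T(f-h)\le2\cD_T(f)+2\cD_T(h)\le C\cD_T(f),\\
\int_0^T\nm{\one_{B_R}P_t(f-h)}^2\,\rd t\le2\int_0^T\big\{\nm{\one_{B_R}(P_tf-h)}^2+\nm{h-P_th}^2\big\}\,\rd t\le C\cD_T(f).
\end{gather*}
Proposition~\ref{prop:infinity}, applied to $f-h$, now gives
\[
\nm{f-\Pi_xf}^2+\nm{\Pi_xf-h}^2=\nm{f-h}^2\le C\cD_T(f).
\]
Since $\cQ(\Pi_xf)\le2\cQ(h)+8K\nm{\Pi_xf-h}^2$, the right-hand inequality follows. The left-hand one follows from $\cD_T(f)\le2\nm{f-\Pi_xf}^2+2\cD_T(\Pi_xf)$ and \eqref{eq:h}. \qed

\subsection{Proof of Corollary~\ref{cor:var}}

For $g\in\rL^2_0(\pi)$ and $\epsilon>0$, set
\begin{equation}\label{eq:S}
u_\epsilon=(\epsilon-\cL)^{-1}g,\qquad S_\epsilon=\ps g{u_\epsilon}=\epsilon\nm{u_\epsilon}^2+\cE(u_\epsilon).
\end{equation}
If $M_t$ is the Dynkin martingale of $u_\epsilon$, then
\[
\int_0^tg(X_s)\,\rd s=M_t+u_\epsilon(Z_0)-u_\epsilon(Z_t)+\epsilon\int_0^tu_\epsilon(Z_s)\,\rd s .
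\]
With $\epsilon=1/t$ we deduce
\begin{equation}\label{eq:varS}
\Var_\mu\Big(\int_0^tg(X_s)\,\rd s\Big)\le\big\{(2t\cE(u_\epsilon))^{1/2}+3\nm{u_\epsilon}\big\}^2\le11\,t\,S_{1/t}.
\end{equation}
Now $\Pi_xg=0$ and $\nm{\cL u_\epsilon}\le2\nm g$. Theorem~\ref{thm:main} and \eqref{eq:Dup} give
\[
S_\epsilon=\ps g{u_\epsilon-\Pi_xu_\epsilon}\le C\nm g\,\cD_T(u_\epsilon)^{1/2}\le C\nm g\,(S_\epsilon+\nm g^2)^{1/2}.
\]
Hence $S_\epsilon\le C\nm g^2$, uniformly in $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

If \eqref{eq:SG} holds, Lemma~\ref{lem:weight} gives $\Var_\nu(h)\le C\cQ(h)$. By Theorem~\ref{thm:main}, $\nm f^2\le C\cD_T(f)$ on $\rL^2_0(\mu)$. So $P_T$ is a strict contraction there, which implies \eqref{eq:decay}. Conversely, if some $P_t$ has norm less than $1$ on $\rL^2_0(\mu)$, then $\Var_\nu(h)\le C\cD_t(h)\le C\cQ(h)$ by \eqref{eq:h}, and \eqref{eq:SG} follows.

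If $W$ is finite, \eqref{eq:SG} is the Poincar\'e inequality of a finite connected graph. If $W$ is infinite and $d=2$, write $s_k$ in the angular variable as $\vartheta\mapsto\vartheta_k-\vartheta$. By Dirichlet's approximation theorem there are positive integers $p$ for which all the $p\vartheta_k$ are arbitrarily close to $2\pi\mathbb{Z}$. The functions $\cos(p\vartheta)$ then violate \eqref{eq:SG}. Finally, (c) follows from (a) and Lemma~\ref{lem:alg}. \qed

\subsection{Proof of Corollary~\ref{cor:point}}

The measure $P_t(z,\cdot)$ is carried by the $\mu$-null set $\R^d\times Wv$, which proves singularity.

(a) Let $\eta\le1$. By Lemma~\ref{lem:coupling}, $P_t\psi$ varies by at most $C_z(1+t)^q\eta$ on the ball of radius $\eta$ around $z$. This ball has $\mu$-measure at least $\eta^{2d-1}/C_z$. Averaging over it and using \eqref{eq:decay},
\[
|P_t\psi(z)-\mu(\psi)|\le C_z\big\{(1+t)^q\eta+\eta^{1/2-d}\re^{-\alpha t}\big\}.
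\]
The choice $\eta=\re^{-2\alpha t/(2d+1)}$ gives the bound $C_z(1+t)^q\re^{-2\alpha t/(2d+1)}$, which implies (a).

(b) Let $\pi_t$ be the law of $X_t$ and let $|\xi|\le1$. By Lemma~\ref{lem:coupling} with equal velocities, translating $X_0$ by $\xi$ translates $X_t$ by $\xi$, outside an event of probability at most $C(1+t)^q|\xi|$. It also changes the law of $X_0$ by at most $C|\xi|$ in total variation. Thus $\pi_t$ is within $C(1+t)^q|\xi|$ of its translate. The same holds for $\pi$, since $\nabla U\in\rL^1(\pi)$. Mollifying indicator functions at scale $\eta$ and using the bound proved in (a), we obtain
\[
\|\pi_t-\pi\|_{\rm TV}\le C(1+t)^q\big\{\eta+\eta^{-1}\re^{-2\alpha t/(2d+1)}\big\}.
\]
It remains to take $\eta=\re^{-\alpha t/(2d+1)}$. \qed

\subsection{Proof of Corollary~\ref{cor:SO3}}

Let $s_2$ be the reflection in the plane containing the axes of $g_1$ and $g_2$. Then $s_1=g_1s_2$ and $s_3=s_2g_2$ are reflections, and $\Lambda=\langle g_1,g_2\rangle$ has index two in $W$. Our three assumptions hold. Every irreducible representation of $\mathrm{SO}(3)$ occurs exactly once in $\rL^2(\mathbb{S}^2)$, so $(g_1,g_2)$ has a spectral gap exactly when $\Lambda$ has no almost invariant unit vectors in $\rL^2_0(\nu)$. This implies \eqref{eq:SG}. By Theorem~\ref{thm:gap}, only the converse remains.

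Assume \eqref{eq:SG}, and suppose that the unit vectors $h_j\in\rL^2_0(\nu)$ are almost invariant under $\Lambda$. The centred functions $h_j+\cB_2h_j$ are almost invariant under $W$, so they tend to $0$. Thus $h_j+\cB_kh_j\to0$ for each $k$. Then $|h_j|$ is almost invariant under $W$, so $|h_j|\to1$ in $\rL^2$, and we may assume that $h_j$ takes the values $\pm1$. Any weak limit point of $(h_j)$ is centred and $\Lambda$-invariant, hence zero. We can therefore choose $j'\ge j$ such that $\ps{h_j}{h_{j'}}\to0$. The products $h_jh_{j'}$ are almost invariant under $W$ and their variances tend to $1$, contradicting \eqref{eq:SG}. \qed

\section{Logistic regression and explicit estimates}\label{sec:logistic}

\subsection{An exact criterion}

For covariates $a_k\in\R^d$, labels $y_k\in\{-1,1\}$ and a flat prior, the potential of logistic regression is
\[
U(x)=\sum_{k=1}^K\log\big(1+\re^{-y_ka_k^\top x}\big).
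\]
Here $n_k=-y_ka_k/|a_k|$, the end $+\infty$ is steep and the end $-\infty$ is flat. The set $\sI(\theta)=\{k:y_ka_k^\top\theta<0\}$ consists of the observations misclassified by $\theta$. We assume that it is never empty, so that the posterior is proper.

\begin{theorem}\label{thm:logistic}
Suppose that the $a_k$ have rational entries, that any $d$ of them are linearly independent, and that $W$ is infinite. Then \eqref{eq:decay} holds if and only if $d\ge3$ and every $\theta\in\Sph$ misclassifies at least $d$ observations.
\end{theorem}

\begin{proof}
Since $\sI(\theta)$ is never empty, $K\ge d+1$. By the independence assumption, two nonempty mutually orthogonal families would contain at most $d$ vectors in all. So \Hy{as:irr} holds, and \Hy{as:ell} is clear. As $W_0$ is trivial, \Hy{as:tail} means that $\sI(\theta)$ always has at least $d$ elements. In that case Theorem~\ref{thm:gap} applies.

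Suppose that some $\sI(\theta)$ has fewer than $d$ elements. The $n_k$ orthogonal to $\theta$ are linearly independent. After perturbing $\theta$ we may therefore assume that $n_k^\top\theta<0$ for all $k\notin\sI(\theta)$. Choose a unit vector $u$ orthogonal to all $n_k$ with $k\in\sI(\theta)$, and let $f_r$ be the indicator function of $\{|x-r\theta|<1,\ |v-u|<1/r\}$.

Fix $t$. For $(x,v)$ in this set, $\sum_k|c_k\sigma_k|\le\kappa_r$ along the segment $[x-tv,x]$, where $\kappa_r\to0$ as $r\to\infty$. Hence $P_tf_r(x-tv,v)\ge\re^{-\kappa_rt}$ and $|U(x-tv)-U(x)|\le\kappa_rt$. It follows that $\nm{P_tf_r}^2\ge\re^{-3\kappa_rt}\nm{f_r}^2$. Since $\mu(f_r)=o(\nm{f_r})$, the norm of $P_t$ on $\rL^2_0(\mu)$ is $1$.
\end{proof}

\subsection{Explicit bounds on the integrated autocorrelation time}

The constants of Theorem~\ref{thm:main} come from compactness arguments. When enough mirrors are active everywhere, Corollary~\ref{cor:var} has an explicit version. Define
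\[
\tau=\sup_{g\in\rL^2_0(\pi),\ \nm g=1}\ \limsup_{t\to\infty}\ t^{-1}\Var_\mu\Big(\int_0^tg(X_s)\,\rd s\Big),\qquad
\Gamma(x)=\sum_k|c_k(x)|\,n_kn_k^\top .
\]
Let $C_{\rm P}$ be the largest constant such that $\nm{\nabla g}^2\ge C_{\rm P}\Var_\pi(g)$ for all smooth $g$. It is positive when $U$ is convex.

\begin{theorem}\label{thm:explicit}
Suppose that $W$ is infinite and $U$ is convex. Suppose that there are $\gamma_-,\gamma_+>0$ and $\beta\in(0,1]$ such that, for every $x$ and every traceless symmetric matrix $G$,
\begin{equation}\label{eq:beta}
\gamma_-\mathrm{I}_d\preceq\Gamma(x)\preceq\gamma_+\mathrm{I}_d,\qquad
\sum_k|c_k(x)|(n_k^\top Gn_k)^2\le(1-\beta)\sum_k|c_k(x)|\,|Gn_k|^2 .
\end{equation}
Then
\[
2\sqrt d\,\frac{\gamma_-}{C_{\rm P}}\le\tau\le\frac{60\sqrt d}{\beta}\Big(\frac{\gamma_+}{C_{\rm P}}+\frac1{\gamma_-}\Big).
\]
The lower bound remains true if $\lambda_{\rm ref}(\Pi_v-\Id)$ is added to $\cL$, for any constant $\lambda_{\rm ref}\geq 0$.
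\end{theorem}

The factor $\sqrt d$ only reflects the unit speed. It disappears under the normalisation $\int v_i^2\,\rd\nu=1$ used for the scaling results of \cite{ADNR}, and the bounds then have no explicit dependence on $d$ or $K$. The number $\beta$ measures how far the $n_k$ are from being eigenvectors of a common nonscalar symmetric matrix, so it quantifies \Hy{as:irr}.

\begin{proof}
Let $\chi_k$ be bounded compactly supported functions with $\cB_k\chi_k=\chi_k$. For $f\in\sC$ we have $\ps{|c_k|\sigma_k\chi_k}f=\frac12\ps{|c_k|\sigma_k\chi_k}{f-\cB_kf}$. By \eqref{eq:energy}, and since $\sC$ is a core,
\begin{equation}\label{eq:odd}
\Big\langle\sum_k|c_k|\sigma_k\chi_k,\,f\Big\rangle_2^2\le\cE(f)\sum_k\int|c_k\sigma_k|\chi_k^2\,\rd\mu\qquad\text{for all }f\in\mathrm{D}(\cL).
\end{equation}

\emph{Upper bound.} Let $\phi\in\mathrm{C}^\infty_{\rm c}(\R^d)$, $J=\nabla\phi$ and $g=-\Delta\phi+\nabla U^\top\nabla\phi$. The Poincar\'e inequality gives $\nm J^2\le\nm g^2/C_{\rm P}$. Bochner's formula and convexity give $\nm{\nabla^2\phi}\le\nm g$. The matrix
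\[
\mathbf{M}=\nabla^2\phi-\sum_kc_k(n_k^\top J)\,n_kn_k^\top
\]
has trace $-g$. By \eqref{eq:adjJ}, the function $\psi=d\,v^\top J$ satisfies
\[
\cL^\star\psi=-d\,v^\top\mathbf{M}v-d\sum_k|c_k|\sigma_k|\sigma_k|\,n_k^\top J .
\]

For a traceless symmetric $G$, put $\xi_k=Gn_k-(n_k^\top Gn_k)n_k$, which is orthogonal to $n_k$. The map $G\mapsto\frac12\sum_k|c_k|(n_k\xi_k^\top+\xi_kn_k^\top)$ preserves traceless symmetric matrices. By \eqref{eq:beta}, its quadratic form $b=\sum_k|c_k||\xi_k|^2$ satisfies
\[
b\ge\beta\sum_k|c_k||Gn_k|^2\ge\beta\gamma_-|G|^2 .
\]
It is therefore invertible, and we let $G(x)$ be the preimage of the traceless part of $\mathbf{M}(x)$. By the Cauchy--Schwarz inequality,
\[
b=\operatorname{Tr}(\mathbf{M}G)\le(b/\beta)^{1/2}\big\{\gamma_-^{-1/2}|\nabla^2\phi|+(J^\top\Gamma J)^{1/2}\big\},
\]
so $b\le2\beta^{-1}\{\gamma_-^{-1}|\nabla^2\phi|^2+J^\top\Gamma J\}$. By construction $d\,v^\top\mathbf{M}v=-g+d\sum_k|c_k|\sigma_kv^\top\xi_k$, and hence
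\[
g=\cL^\star\psi+\sum_k|c_k|\sigma_k\chi_k,\qquad \chi_k=d\,\big(v^\top\xi_k+|\sigma_k|\,n_k^\top J\big)=\cB_k\chi_k .
\]
For a unit vector $e$ we have $\int|\sigma_k|(v^\top e)^2\,\rd\nu\le d^{-1/2}(3/d^2)^{1/2}$. The cross term in $\chi_k^2$ is odd in $v$. Therefore
\[
\sum_k\int|c_k\sigma_k|\chi_k^2\,\rd\mu\le\sqrt{3d}\int(b+J^\top\Gamma J)\,\rd\pi\le\kappa\nm g^2,\qquad
\kappa=\frac{3\sqrt{3d}}\beta\Big(\frac{\gamma_+}{C_{\rm P}}+\frac1{\gamma_-}\Big).
\]
With the notation \eqref{eq:S}, $\ps{\cL^\star\psi}{u_\epsilon}=\ps\psi{\epsilon u_\epsilon-g}=\epsilon\ps\psi{u_\epsilon}$. Together with \eqref{eq:odd}, this gives
\[
S_\epsilon^{1/2}\le\big\{(\epsilon d/C_{\rm P})^{1/2}+\kappa^{1/2}\big\}\nm g .
\]
The functions $g$ considered are dense in $\rL^2_0(\pi)$, because $C_{\rm P}>0$ and $\mathrm{C}^\infty_{\rm c}$ is a core for $-\Delta+\nabla U^\top\nabla$ \cite{Wie}. So the estimate holds on all of $\rL^2_0(\pi)$, and \eqref{eq:varS} yields $\tau\le11\kappa$.

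\emph{Lower bound.} Now let $g=\phi-\pi(\phi)$, and define $u_\epsilon$ and $S_\epsilon=\ps g{u_\epsilon}$ using the generator with refreshment. Then $S_\epsilon\ge\epsilon\nm{u_\epsilon}^2+\cE(u_\epsilon)$. Since $v^\top\nabla\phi=\sum_k|c_k|\sigma_k\,n_k^\top\Gamma^{-1}\nabla\phi$, \eqref{eq:odd} gives
\[
\nm g^2=\epsilon\ps{u_\epsilon}\phi+\ps{u_\epsilon}{v^\top\nabla\phi}\le S_\epsilon^{1/2}\big\{\epsilon^{1/2}\nm\phi+(\sqrt d\,\gamma_-)^{-1/2}\nm{\nabla\phi}\big\}.
\]
Finally, $2S_\epsilon=\epsilon^2\int_0^\infty\re^{-\epsilon t}\Var_\mu(\int_0^tg(X_s)\,\rd s)\,\rd t$, so $\limsup_{\epsilon\to0}2S_\epsilon\le\tau\nm g^2$. Let $\epsilon\to0$ and optimize over $\phi$.
\end{proof}

\begin{example}
Consider logistic regression with i.i.d.\ observations, where $a_k$ is uniform on $\Sph$ and $\mathbb{P}(y_k=1\mid a_k)\in[p,1-p]$ for a fixed $p>0$. Let $d\to\infty$ with $K/(d\log d)\to\infty$. The following statements hold with probability tending to one.

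For unit vectors $\theta,e$, the event $\{n_k^\top\theta>0,\ (n_k^\top e)^2\ge1/(2d)\}$ has probability at least $p/12$, by the Paley--Zygmund inequality. These events form a class of VC dimension $O(d)$, so all their empirical frequencies exceed $p/24$ \cite[Section 8.3]{Ver}. As $c_k(x)\ge1/2$ when $n_k^\top x\geq0$, we can take $\gamma_-=pK/(96d)$, and \Hy{as:tail} holds.

The matrix Chernoff inequality \cite{Tro} gives $\sum_kn_kn_k^\top\preceq(2K/d)\mathrm{I}_d$. So we can take $\gamma_+=2K/d$, and $\nabla^2U\preceq K(2d)^{-1}\mathrm{I}_d$, whence $C_{\rm P}\le K/(2d)$. Apply the same inequality to the vectors $n_kn_k^\top-\mathrm{I}_d/d$, whose norm is at most $1$ and whose covariance is at most $2/d^2$. It gives $\sum_k(n_k^\top Gn_k)^2\le C(K/d^2+\log d)|G|^2$ for all traceless symmetric $G$, so $\beta=1-o(1)$.

Hence $\tau$ is of order $K/(\sqrt d\,C_{\rm P})$, and no constant refreshment rate reduces it by more than a factor depending only on $p$.
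\end{example}

\section{Discussion and link to earlier work}\label{sec:disc}

The convergence rates of \cite{ADNR}, obtained by the method of \cite{DMS}, and the sharper ones of Lu and Wang \cite{LW} and Eberle et al.\ \cite{EGHLM}, use a refreshment operator with a spectral gap in the velocity. They vanish with the refreshment rate. The closest precursor of our question is \cite[Section 5.2]{ADNR}, where the bounces of the Zig-Zag process provide coercivity away from the zeros of the $\partial_kU$. Bierkens, Roberts and Zitt \cite{BRZ} removed refreshment altogether for the Zig-Zag process, by proving irreducibility and a drift condition. The Zig-Zag mirrors are mutually orthogonal, which \Hy{as:irr} excludes, and an argument based on irreducibility is not available for infinite $W$. Corollary~\ref{cor:point} also shows that the passage from $\rL^2$ to total variation discussed in \cite[Section 6]{ADNR} can fail once refreshment is removed.

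Pakman et al.\ \cite{PGCP} observed numerically that mini-batch noise can make refreshment unnecessary. Our results explain what is true for batches of size one; we know of no earlier convergence theorem for \eqref{eq:L} with infinite $W$. Larger batches give mirrors which depend on $x$, and are not covered. Nor are randomised bounces, which are another way of reducing refreshment; see \cite{SK}.

Several of our tools are borrowed. Integrating the dissipation over a time interval is the approach of \cite{AAMN,LW,EGHLM}. Arguing by contradiction from a sequence with vanishing dissipation is common for kinetic equations with degenerate collision rates; see \cite{HKL}. The resolvent estimate \eqref{eq:varS} belongs to the Kipnis--Varadhan method \cite{KLO}, and the test function $v^\top\nabla\phi$ and the matrix $\mathbf{M}$ are adapted from \cite{DMS,ADNR}. All the arithmetic input is due to Bourgain and Gamburd \cite{BG} and Benoist and de Saxc\'e \cite{BdS}. What is specific to Theorem~\ref{thm:main} is that it controls the position without any coercivity in the velocity.

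Two limitations should be kept in mind. The rate $\alpha$ in Theorem~\ref{thm:gap} is not explicit, and we do not control its dependence on $d$. Also, by Corollary~\ref{cor:SO3}, the algebraicity assumption cannot be removed without settling the spectral gap problem for pairs of rotations.

\appendix

\section{Some results on reflection groups}

\begin{lemma}\label{lem:weight}
Under \Hy{as:irr}, \eqref{eq:SG} implies that $\Var_\nu(h)\le C\cQ(h)$ for all $h\in\rL^2(\nu)$.
\end{lemma}

\begin{proof}
If $\sV$ is finite this is clear, since $h=\cB_kh$ wherever $\sigma_k=0$. Otherwise, suppose that $h_j\in\rL^2_0(\nu)$ are unit vectors with $\cQ(h_j)\to0$. Along a subsequence, $h_j^2\nu$ converges weakly to a probability measure $m$. A Lipschitz function $\psi$ satisfies $|\psi-\cB_k\psi|\le C|\sigma_k|$, so
\[
\Big|\int(\psi-\cB_k\psi)h_j^2\,\rd\nu\Big|=\frac12\Big|\int(\psi-\cB_k\psi)\big(h_j^2-(\cB_kh_j)^2\big)\,\rd\nu\Big|\le C\cQ(h_j)^{1/2}.
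\]
Thus $m$ is $W$-invariant, and $m=\nu$ because $W$ is dense in $\mathrm{O}(d)$. For $\delta>0$,
\[
\nm{h_j-\cB_kh_j}^2\le\delta^{-1}\cQ(h_j)+4\int_{|\sigma_k|\le\delta}h_j^2\,\rd\nu .
\]
The upper limit of the right-hand side is at most $4\nu(|\sigma_k|\le\delta)$, which is arbitrarily small. This contradicts \eqref{eq:SG}.
\end{proof}

We use the following case of \cite[Theorem 1.2]{BdS}, which goes back to \cite{BG}. If finitely many matrices $g_i$ with algebraic entries generate a dense subgroup of $\mathrm{SO}(3)$, then averaging over the $g_i^{\pm1}$ has norm less than $1$ on $\rL^2_0(\mathrm{SO}(3))$. By the Peter--Weyl theorem there is then a constant $C$ such that, in every unitary representation of $\mathrm{SO}(3)$,
\begin{equation}\label{eq:BG}
\sup_{g\in\mathrm{SO}(3)}\|gh-h\|\le C\max_i\|g_ih-h\| .
\end{equation}
We reduce all dimensions to this case. This covers $d=4$, where $\mathrm{SO}(d)$ is not simple.

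\begin{lemma}\label{lem:alg}
Assume \Hy{as:irr}. If $d\ge3$, $W$ is infinite and all $n_j^\top n_k$ are algebraic, then \eqref{eq:SG} holds.
\end{lemma}

\begin{proof}
The orbit $Wn_1$ is dense in $\Sph$. Its elements are normals of reflections in $W$, and their mutual inner products are algebraic. Choose three of them which are linearly independent, with pairwise angles less than $36^\circ$, and let $\mathsf{F}$ be their span. The corresponding reflections generate a group which acts irreducibly on $\mathsf{F}$ and trivially on $\mathsf{F}^\perp$.

This group is infinite. Indeed, the finite irreducible reflection groups of rank three are $A_3$, $B_3$ and $H_3$, and their mirrors meet at angles of at least $36^\circ$. By \cite{EP} it is dense in $\mathrm{O}(\mathsf{F})$. Its rotation subgroup is finitely generated, dense in $\mathrm{SO}(\mathsf{F})$, and has algebraic matrices in a Gram--Schmidt basis. Since the generators are words in the $s_k$, \eqref{eq:BG} shows that
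\begin{equation}\label{eq:control}
\sup_{g\in H}\nm{h\circ g-h}\le C_H\max_k\nm{h-\cB_kh}\qquad\text{for all }h\in\rL^2(\nu)
\end{equation}
holds for $H=\mathrm{SO}(\mathsf{F})$. It therefore holds for every conjugate $wHw^{-1}$ with $w\in W$, and for every finite product of such sets.

The Lie algebras of these conjugates span a subspace of $\mathfrak{so}(d)$ which is stable under $W$, hence under $\mathrm{O}(d)$. It contains the generator of a planar rotation, so it is all of $\mathfrak{so}(d)$. By the inverse function theorem, a finite product of conjugates contains a neighbourhood of the identity. A finite power of this product is the compact connected group $\mathrm{SO}(d)$. Thus \eqref{eq:control} holds for $H=\mathrm{SO}(d)$, and averaging over $g$ gives \eqref{eq:SG}.
\end{proof}

\section{Coupling and regularity of the semigroup}\label{app:semi}

The speed is constant and the rates are locally bounded, so the process does not explode. We use the distance $|z-z'|=|x-x'|+|v-v'|$.

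\begin{lemma}\label{lem:coupling}
Assume \Hy{as:ell}. There exist $C$ and $q\geq1$ with the following property. If $|z-z'|\le1$, the processes started from $z$ and $z'$ can be coupled so that, outside an event of probability at most $C(1+|x|+t)^q|z-z'|$, for all $s\le t$,
\[
|V_s-V_s'|=|v-v'|,\qquad |(X_s-X_s')-(x-x')|\le s|v-v'| .
\]
\end{lemma}

\begin{proof}
Construct both processes by thinning the same $K$ Poisson random measures. Until the first point accepted by only one of them, the two velocities undergo the same isometries at the same times, so both relations hold. Such a point occurs at rate $\sum_k|\lambda_k(Z_s)-\lambda_k(Z_s')|$. By \Hy{as:ell}, this is at most $|z-z'|$ times a polynomial in $|x|+t$.
\end{proof}

Let $f\in\sC$. By the lemma, $f_t=P_tf$ is Lipschitz, locally uniformly in $t$, and its support grows at unit speed. So $P_t\sC\subset\sC$. Conditioning on the first jump shows that $f_t$ is locally Lipschitz in $t$, and that
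\[
\frac{\rd}{\rd s}f_{t+s}(x-sv,v)=\sum_k\big[\lambda_k(\cB_k-\Id)f_{t+s}\big](x-sv,v),
\]
which is the backward equation. Identity \eqref{eq:adj} with $\psi=1$ then gives $\mu(P_tf)=\mu(f)$. Hence $\mu$ is invariant, and $(P_t)$ extends to a strongly continuous contraction semigroup on $\rL^2(\mu)$.

If $f\in\sC$, or if $f$ is a Lipschitz function of $v$, then $(P_sf-f)/s\to\cL f$ almost everywhere as $s\to0$, and these quotients are dominated by a polynomial in $|x|$. So $f\in\mathrm{D}(\cL)$. Being dense and preserved by the semigroup, $\sC$ is a core.

\end{document}
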